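# Limits of sparsity in long-time control of neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esteve-Yagüe and Geshkovski proved that when a neural ODE is trained with a time-integrated risk and an $L^1$ penalty, optimal controls vanish after a stopping time $T^*$. For interpolable data, $T^*$ is bounded independently of the horizon $T$. For the dynamics $\dot x=(wx+b)_+$ they left open whether optimal controls exist, and whether the theorem extends to the BV penalty, which guarantees existence. We answer both questions negatively, on the same open set of two-point datasets. With the $L^1$ penalty there is no minimizer. With the BV penalty, every minimizer is a step function that changes sign at times comparable to $\lambda^{3^k}$, and $T^*$ oscillates between the orders $T^{1/6}$ and $T^{1/2}$. We also show that a weaker sparsity survives. For least squares, interpolable data and any homogeneous Lipschitz dynamics, BV minimizers satisfy $T^*=O(T^{5/6})$. In a class containing our example they satisfy $T^*=O(\sqrt T\log T)$, so the exponent $1/2$ is optimal there.

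**Keywords.** Neural ODEs; Sparsity; Total variation; Chattering; Turnpike property.

**AMS Subject Classification.** 49J15; 49K15; 49J45; 68T07.

## 1. Introduction

### 1.1. Motivation

The depth of a residual network is fixed before training. One would like to choose it generously and let a penalty switch off the superfluous layers, so that the surviving depth is determined by the data. In the continuous-depth model, Esteve-Yagüe and Geshkovski [5] showed that an $\ell^1$ penalty achieves this, and called the effect *ordered sparsity*.

Their theorem describes minimizers whenever these exist. For one of their two architectures existence was unknown, and they suggested obtaining it by also penalizing the variation of the weights across depth. We show that the original problem can indeed fail to have a solution, and that the suggested remedy can make the surviving depth unbounded.

### 1.2. The optimal control problem

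Let $\{x^{(i)},y^{(i)}\}_{i\in[n]}\subset\mathbb R^d\times\mathbb R^p$ be a dataset. A control $u=(w,b)$ transports all the inputs through one equation, such as $\dot x_i=w\sigma(x_i)+b$ or, following [3],
$$\dot x_i(t)=\big(w(t)x_i(t)+b(t)\big)_+,\qquad x_i(0)=x^{(i)}.\tag{1.1}$$
The positive part is taken componentwise. Given an affine map $P:\mathbb R^d\to\mathbb R^p$, the risk of $\mathbf x=(x_1,\dots,x_n)$ is
$$\mathscr E(\mathbf x)=\frac1n\sum_{i=1}^n|Px_i-y^{(i)}|^2 .$$
A control is *admissible* if $\|u(t)\|_1\le M$ a.e., where $M>0$ is fixed. The functional studied in [5] is
$$\mathscr J_T(u)=\int_0^T\mathscr E(\mathbf x(t))\,dt+\int_0^T\|u(t)\|_1\,dt .$$
By [5, Theorem 2.1], any admissible minimizer satisfies $\|u\|_1=M\mathbf 1_{(0,T^*)}$ for some $T^*$. If the data can be interpolated, then moreover
$$T^*\le C\Big(\frac1M+\frac1{M^2}\Big),\qquad \mathscr E(\mathbf x(T^*))\le \frac CT\Big(1+\frac1M\Big).\tag{1.2}$$

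### 1.3. The role of the penalty

Equation (1.1) is not affine in $u$, so weak limits of minimizing sequences need not be minimizers. Compactness is restored by using the full BV norm:
$$\mathscr J^{\rm BV}_T(u)=\mathscr J_T(u)+\mathrm{TV}(u).$$
The first open problem in [5, Section 4.2] has two parts: whether $\mathscr J_T$ has a minimizer for (1.1), and whether the results carry over to $\mathscr J_T^{\rm BV}$.

### 1.4. Our contributions

- For an open set of datasets made of two points on the line, $\mathscr J_T$ has no minimizer when $T$ is large (Theorem 2.1).
- On an open subset of these datasets, we describe all minimizers of $\mathscr J_T^{\rm BV}$ (Theorem 2.2, our main result). They correct the two samples in turn, and each correction lasts about the cube of the duration of the previous one. The stopping time tends to infinity, and has order $\sqrt T$ along a sequence of horizons.
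- The active layers nevertheless form a vanishing fraction of the network (Theorem 2.3). For (1.1) with $P=\mathrm{Id}$ and labels in general position, our example is the worst case up to a logarithm.
- Penalizing the variation of the direction of $u$ gives both existence and (1.2) (Proposition 2.5).

### 1.5. Outline

Section 2 contains the statements, their discussion and the related literature. Section 3 contains the proofs, and Section 4 lists what remains open.

## 2. Main results

### 2.1. Setup

We write the stacked system as $\dot{\mathbf x}=\mathbf f(\mathbf x,u)$ in $\mathbb R^{d_x}$, where $d_x=dn$.

**Assumption 1 (Dynamics).** The map $\mathbf f$ is continuous, $\mathbf f(\mathbf x,cu)=c\,\mathbf f(\mathbf x,u)$ for $c\ge0$, and $|\mathbf f(\mathbf x,u)-\mathbf f(\mathbf x',u)|\le C\|u\|_1|\mathbf x-\mathbf x'|$.

**Assumption 2 (Interpolation).** Some control of bounded variation steers the inputs to a zero of $\mathscr E$ in finite time.

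Both architectures of [5] satisfy Assumption 1. By homogeneity, the control in Assumption 2 can be slowed down until it is admissible.

For an interval $I\subset(0,T)$, we denote by $\mathrm{TV}(u;I)$ the mass of the distributional derivative of $u$ on $I$, measured in $\|\cdot\|_1$. Jumps at the endpoints of $I$ count when these belong to $I$. We set $\mathrm{TV}(u)=\mathrm{TV}(u;(0,T))$. By Helly's theorem and lower semicontinuity [1], $\mathscr J_T^{\rm BV}$ has an admissible minimizer. The *stopping time* of a control is
$$T^*=\min\{t\in[0,T]:u=0\text{ a.e. on }(t,T)\}.$$
The *two-point problem* is the case of (1.1) with $d=p=1$, $n=2$ and $P=\mathrm{Id}$.

### 2.2. Main results

**Theorem 2.1 (Nonexistence).** *In the two-point problem, suppose that*
$$x^{(1)}<y^{(1)}<-2,\qquad 2<x^{(2)}<y^{(2)}<2x^{(2)} .$$
*Then Assumption 2 holds. For every $M>0$ and all sufficiently large $T$, the functional $\mathscr J_T$ has no admissible minimizer.*

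For small $\delta>0$, these conditions hold on the open set $\mathcal D_\delta$ of datasets satisfying
$$-y^{(1)},\,y^{(2)}\in(10,11),\qquad y^{(1)}-x^{(1)}\in(\delta^4,2\delta^4),\qquad y^{(2)}-x^{(2)}\in(\delta^5,2\delta^5).$$

**Theorem 2.2 (Unbounded stopping time).** *Let $M>0$ and let $\delta>0$ be sufficiently small. For every dataset in $\mathcal D_\delta$ there are $\lambda>1$ and $C\ge1$ such that the following holds for all large $T$. Every minimizer $(w,b)$ of $\mathscr J_T^{\rm BV}$ has the form*
$$b=0,\qquad w=\sum_{k=1}^K(-1)^kv_k\mathbf 1_{(t_{k-1},t_k)},\qquad v_k>0,\quad 0=t_0<\dots<t_K=T^*,$$
*where*
$$C^{-1}\lambda^{3^k}\le t_k\le C\lambda^{3^k}\quad(1\le k\le K),\qquad C^{-1}T^{1/6}\le T^*\le CT^{1/2}.\tag{2.1}$$
*In particular, $K=\log_3\log T+O(1)$. Along one sequence of horizons tending to infinity, every minimizer has $T^*$ of order $T^{1/2}$. Along another, every minimizer has $T^*$ of order $T^{1/6}$.*

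**Theorem 2.3 (Sparsity with a BV penalty).** *Let Assumptions 1 and 2 hold and fix $M>0$. There is $C>0$ such that, for all large $T$, every minimizer of $\mathscr J_T^{\rm BV}$ satisfies the following.*

*(i) $T^*\le CT^{5/6}$.*

*(ii) If the dynamics are (1.1), $P=\mathrm{Id}$, and any $\min\{n,d+1\}$ of the labels are affinely independent, then $T^*\le C\sqrt T\log T$.*

The datasets in $\mathcal D_\delta$ satisfy the hypotheses of (ii). Hence the exponent $1/2$ in (ii) cannot be lowered.

*Sketch of the proofs.* In the two-point problem the bias is too expensive to use. A negative weight moves only the first sample, and a positive weight moves only the second. The running cost favors moving both at once, which can only be approximated by rapid alternation. This gives Theorem 2.1.

With the BV penalty, removing a residual $a$ in time $\tau$ costs about $a^2\tau$ in risk and $a/\tau$ in variation. The best choice is $\tau\approx a^{-1/2}$, at a cost $a^{3/2}$. This cost is superlinear, while turning earlier to the other sample brings a linear gain. Each phase therefore leaves part of its task for later, until the remainder would fall below $1/T$. An almost conserved quantity of the optimality conditions gives the cubic law for the durations.

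For Theorem 2.3 we speed up the control, as in [5]. To control the resulting variation, we first replace the accelerated piece by a step function with boundedly many steps.

### 2.3. Turnpike property

With $L^2$ penalties and suitable controllability, the tracking error decays exponentially [4, 6]. In our example it decays polynomially, with an explicit exponent.

**Corollary 2.4.** *In the setting of Theorem 2.2, there are $c,C>0$ independent of $T$ such that*
$$\mathscr E(\mathbf x(t))\le C(t^{-4}+T^{-2})\quad\text{for all }t\in(0,T],$$
*and $\mathscr E(\mathbf x(t))\ge ct^{-4}$ at the midpoint of each interval $(t_{k-1},t_k)$.*

### 2.4. Discussion

**Remark 1 (Scaling).** The proof in [5] rests on the rescaling $u\mapsto cu(c\,\cdot)$, and the outlook of that paper describes the BV norm as invariant under it. In fact only the $L^1$ part is invariant, and the variation is multiplied by $c$. Slow corrections are therefore cheap, which is the source of Theorem 2.2.

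**Remark 2 (The weight of the variation).** Suppose that $\mathrm{TV}(u)$ is given a weight $\varepsilon>0$. Rescaling time restores the weight $1$ and multiplies $\mathscr E$ and $M$ by $\varepsilon$. Only the constants in our proofs change, so the conclusions hold for arbitrarily small $\varepsilon$, with $\delta$ depending on $\varepsilon$.

**Remark 3 (An invariant penalty).** Remark 1 suggests penalizing only changes of direction, through
$$\mathrm{Turn}(u)=\inf\{\mathrm{TV}(\theta):\|\theta\|_1=1\text{ and }u=\|u\|_1\theta\text{ a.e.}\}.$$
This is an $\ell^1$ version of the total curvature of the curve $t\mapsto\int_0^tu$.

**Proposition 2.5.** *Under Assumption 1, the functional $\mathscr J_T+\mathrm{Turn}$ has an admissible minimizer, and every minimizer satisfies $\|u\|_1=M\mathbf 1_{(0,T^*)}$ a.e. If a step control interpolates the data, then (1.2) holds with $C$ independent of $T$ and $M$.*

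### 2.5. Related work

The closest work is [5], from which we take the problem and the idea of comparing a minimizer with truncated and accelerated copies of itself. Turnpike theory for neural ODEs is surveyed in [8]. More recently, Jha and George [10] obtain a horizon-independent stopping time for control-affine semiautonomous models with an $\ell^1$ penalty, and Püttschneider et al. [13] relate turnpikes to early exits in residual networks. We know of no earlier upper or lower bound on the stopping time under a BV penalty.

Existence for neural ODE training is known for dynamics that are linear in the parameters, and for $H^1$ penalties; see [4, 9] and the references in [9]. For finite ReLU networks, nonexistence can come from weights escaping to infinity [11, 12]. In Theorem 2.1 the weights are bounded, and the mechanism is the classical one of relaxed controls [14].

Caponigro, Ghezzi, Piccoli and Trélat [2] use total variation to suppress Fuller's phenomenon [7], in which switching times accumulate geometrically at a finite time. In Theorem 2.2 the number of switches is unbounded despite this penalty, and the switching times escape to infinity at a doubly exponential rate.

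## 3. Proofs

We begin with the upper bounds, since they are used in the analysis of the example.

### 3.1. Preliminary results

In Sections 3.1 and 3.2, Assumptions 1 and 2 hold, $T$ is large, and $u$ minimizes $\mathscr J_T^{\rm BV}$. Constants do not depend on $T$ or $u$. Set
$$\mathscr E_*=\mathscr E(\mathbf x(T)),\qquad e(t)=\mathscr E(\mathbf x(t))-\mathscr E_*,\qquad \ell(t)=\int_t^T\|u\|_1 .$$
Assumption 2 gives $\mathscr J_T^{\rm BV}(u)\le C$. By Grönwall's inequality, $\mathbf x$ is bounded and $|\dot{\mathbf x}|\le C\|u\|_1$. Since $\mathscr E$ is a nonnegative quadratic, $|\nabla\mathscr E|\le C\sqrt{\mathscr E}$ and
$$\mathscr E(\mathbf x+\xi)\le\mathscr E(\mathbf x)+C\sqrt{\mathscr E(\mathbf x)}\,|\xi|+C|\xi|^2.\tag{3.1}$$

**Lemma 3.1 (Replacing the tail).** *The control $u$ vanishes on $(T-2,T)$. Let $t\in(0,T)$ and let $\tilde u$ be admissible on $(t,T)$. Let $\tilde{\mathbf x}$ be its trajectory from $\mathbf x(t)$, and let $V$ be the variation of its extension by zero to $\mathbb R$. Then*
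$$\int_t^Te+\ell(t)\le\int_t^T\big(\mathscr E(\tilde{\mathbf x})-\mathscr E_*\big)+\int_t^T\|\tilde u\|_1+V.\tag{3.2}$$
*Moreover,*
$$0\le\ell(t)\le(T-t)e(t),\qquad \mathscr E_*\le C/T.\tag{3.3}$$

*Proof.* For $0<t\le T-2$ we have $\|u(t-)\|_1\le\mathrm{TV}(u;[t,T))+\ell(t)/(T-t)$. Comparing $u$ with $u\mathbf 1_{(0,t)}$ therefore gives
$$\tfrac12\ell(t)\le\int_t^T\big(\mathscr E(\mathbf x(t))-\mathscr E(\mathbf x(s))\big)\,ds\le(T-t)\mathscr E(\mathbf x(t)).\tag{3.4}$$
Since $\int_0^T\mathscr E\le C$, the right side is at most $C/\log T$ for some $t\in[1,T-2]$. For this $t$, both $\ell(t)$ and $\mathscr E(\mathbf x(t))$ are $o(1)$ as $T\to\infty$. Hence $\nabla\mathscr E(\mathbf x(T-2))=o(1)$. By convexity of $\mathscr E$, the first inequality in (3.4) at time $T-2$ gives $\frac12\ell(T-2)\le o(1)\,\ell(T-2)$. Thus $\ell(T-2)=0$.

It follows that $\|u(t-)\|_1\le\mathrm{TV}(u;[t,T))$ for every $t$. Replacing the tail of $u$ by $\tilde u$ then increases the variation by at most $V$, which proves (3.2).

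The choice $\tilde u=0$ gives $\int_t^Te+\ell(t)\le(T-t)e(t)$, which extends to $[0,T]$ by continuity. At a minimum point of $e$ this forces $\ell(t)=0$, and so $e(t)=0$. Therefore $e\ge0$, and (3.3) follows. ∎

**Lemma 3.2 (Extinction).** *If $0<t\le T/2$ and $\ell(t)\le T^{-4}$, then $T^*\le t+4\sqrt T$.*

*Proof.* Let $t'=t+4\sqrt T$ and suppose that $\ell(t')>0$. By (3.3),
$$-\int_{t'}^T\nabla\mathscr E(\mathbf x)\cdot\mathbf f(\mathbf x,u)=e(t')\ge\frac{\ell(t')}{T-t'} .$$
After time $t$ the state moves by at most $CT^{-4}$. So there is $\theta$ with $\|\theta\|_1=1$ and
$$-\nabla\mathscr E(\mathbf x(t))\cdot\mathbf f(\mathbf x(t),\theta)\ge\frac1{T-t'}-CT^{-4}.$$
Take $\varepsilon=T^{-2}$, and let $\tilde u=\varepsilon\theta/\sqrt T$ on $(t,t+\sqrt T)$ and $\tilde u=0$ afterwards. By Taylor's formula and $e(t)\le CT^{-4}$,
$$\mathscr E(\tilde{\mathbf x}(s))-\mathscr E_*\le CT^{-4}-\frac1{T-t'}\int_t^s\|\tilde u\|_1 .$$
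Now (3.2) gives
$$0\le CT^{-3}-\varepsilon\,\frac{T-t-\sqrt T/2}{T-t'}+\varepsilon+\frac{2\varepsilon}{\sqrt T}\le CT^{-3}-\frac32T^{-5/2},$$
which is false for large $T$. ∎

**Lemma 3.3 (Step controls).** *Let $t<t'\le T$. Let $\hat u$ satisfy $\|\hat u\|_1\le\|u\|_1$ and $\mathbf f(\mathbf x,\hat u)=\mathbf f(\mathbf x,u)$ on $(t,t')$, and put $\eta=\int_t^{t'}\|\hat u\|_1$. For all $h>0$ and $\kappa\in(0,1]$, there is a control of duration $h$, with at most $d_x+1$ steps and constant norm $\kappa\eta/h$, with the following properties.*

- *It steers $\mathbf x(t)$ to within $C\eta^2$ of $(1-\kappa)\mathbf x(t)+\kappa\mathbf x(t')$.*
- *Along its trajectory, $\mathscr E-\mathscr E_*\le\max\{e(t),e(t')\}+C\eta^2$.*

*Proof.* Put $X=\mathbf x(t)$. Then $\mathbf x(t')-X=\int_t^{t'}\mathbf f(X,\hat u)+O(\eta^2)$. The integral is $\eta$ times a point in the convex hull of the compact set $\{\mathbf f(X,\theta):\|\theta\|_1=1\}$. By Carathéodory's theorem, it equals $\eta\int_0^1\mathbf f(X,\theta(r))\,dr$ for a function $\theta$ of unit norm with at most $d_x+1$ steps. Order the steps so that
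$$\psi(r)=\eta\int_0^r\nabla\mathscr E(X)\cdot\mathbf f(X,\theta)$$
is convex, and use the control $(\kappa\eta/h)\theta(\cdot/h)$.

At time $rh$ the state is $X+\kappa\eta\int_0^r\mathbf f(X,\theta)+O(\eta^2)$, and the risk is $\mathscr E(X)+\kappa\psi(r)+O(\eta^2)$. We conclude because $\psi\le\max\{0,\psi(1)\}$ and $\psi(1)=e(t')-e(t)+O(\eta^2)$. ∎

### 3.2. Proof of Theorem 2.3

**Proof of (i).** Let $A$ be a large constant. Fix $t\in[1,T/4]$ with $L:=\ell(t)>0$, and set
$$S=A\big(T^{5/6}L^{1/3}+T^{3/4}\big),\qquad h=\sqrt A\,T/S .$$
We claim that $\ell(t+S)\le L/2$. In the proof of this claim, $C$ is independent of $A$.

Suppose the claim fails. Then $e\ge L/(2T)$ on $[t,t+S]$, by (3.3). This interval contains a window $I=[s,s+h]$ with $\eta:=\int_I\|u\|_1\le2Lh/S$. The definitions of $S$ and $h$ give
$$\eta\le\frac{2L}{A^{3/2}\sqrt T},\qquad \frac\eta h\le\frac2{\sqrt A}\,\frac{hL}T,\qquad \sqrt T\eta^2\le\frac4{A^{5/2}}\,\frac{hL}T.\tag{3.5}$$
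Let $e_0=\min_Ie\ge L/(2T)$. By (3.1), (3.3) and Young's inequality,
$$\max_Ie\le\tfrac54e_0+C\eta/\sqrt T+C\eta^2 .$$
Apply Lemma 3.3 on $I$ with $\hat u=u$, $\kappa=1$ and duration $h/2$. The resulting control is admissible because $h\to\infty$. By (3.5) and $L\le C$, its trajectory satisfies $\mathscr E-\mathscr E_*\le\frac32e_0$ when $A$ is large.

Substitute this control for $u|_I$, advance the rest of $u$ by $h/2$, and extend by zero. The $L^1$ norm is unchanged. The variation grows by at most $C\eta/h$, because $u$ vanishes near $T$ and
$$\|u(s-)\|_1+\|u((s+h)+)\|_1\le\mathrm{TV}(u;I)+2\eta/h .$$
Shortening the window saves at least $he_0/4$ in running cost. Afterwards, by Grönwall's inequality, the state stays within $C\eta^2$ of the advanced original trajectory. By (3.1) and $\int_0^T\sqrt{\mathscr E}\le C\sqrt T$, this error costs at most $C\sqrt T\eta^2+CT\eta^4\le C\sqrt T\eta^2$. Optimality and (3.5) now give
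$$\frac{hL}{8T}\le\frac{he_0}4\le\frac C{\sqrt A}\,\frac{hL}T .$$
This is impossible for large $A$, and the claim follows.

Iterate the claim from $t=1$. After $j$ steps we have $\ell\le C2^{-j}$. Thus $\ell\le T^{-4}$ after $O(\log T)$ steps, whose total duration is $O(T^{5/6}+T^{3/4}\log T)$. Lemma 3.2 completes the proof.

**Proof of (ii).** Let $\mathbf y$ be the stacked labels and $\rho(t)=|\mathbf x(T)-\mathbf x(t)|$. Under (1.1), every coordinate of $\mathbf x$ is nondecreasing. The risk is at most $CT^{-1/2}$ at time $T$ and at some time in $[0,\sqrt T]$. Hence
$$|\mathbf x(t)-\mathbf y|+\rho(t)\le CT^{-1/4}\qquad\text{for }t\ge\sqrt T.\tag{3.6}$$

*Step 1.* We show that near $\mathbf y$, any velocity $\mathbf f(\mathbf x,u)$ is produced by a control of norm at most $C|\mathbf f(\mathbf x,u)|$. Put $X_i=(x_i,1)$, let $\xi$ be a row of $(w,b)$, and let $\varphi_i=(\xi\cdot X_i)_+$. The set
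$$\{\xi'\in\operatorname{span}(X_1,\dots,X_n):(\xi'\cdot X_i)_+=\varphi_i\text{ for all }i\}$$
is a nonempty polyhedron containing no line, so it has a vertex. That vertex solves $\xi'\cdot X_i=\varphi_i$ for $\min\{n,d+1\}$ indices $i$. By the hypothesis on the labels, these finitely many systems are uniformly invertible on the span when $\mathbf x$ is near $\mathbf y$. This proves the assertion, and the vertex can be selected measurably.

At each time after $\sqrt T$, let $\hat u$ be whichever of $u$ and this control has the smaller norm. Since the coordinates are monotone,
$$\eta:=\int_t^T\|\hat u\|_1\le\min\{\ell(t),C\rho(t)\}\qquad\text{for }t\ge\sqrt T.$$

*Step 2.* Fix $t\in[\sqrt T,T/2]$, and write $e=e(t)$ and $\rho=\rho(t)$. Apply Lemma 3.3 with $t'=T$ and $h=\sqrt T$, and continue by zero. Let $B_\kappa$ be the final value of $\mathscr E-\mathscr E_*$ for this control, and let $H(t)=\int_t^Te(s)\,ds$. By (3.2),
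$$H(t)+\ell(t)\le\kappa\eta+\frac{C\eta}{\sqrt T}+\sqrt T(e+C\rho^2)+(T-t-\sqrt T)B_\kappa.\tag{3.7}$$
The parallelogram identity, (3.1), (3.3) and (3.6) yield
$$B_{1/2}\le\frac e2-\frac{\rho^2}{4n}+CT^{-1/4}\rho^2,\qquad B_1\le\frac{C\rho^2}{\sqrt T}.$$
For $\kappa=1/2$, the first two terms on the right of (3.7) add up to at most $\ell(t)$. Since $T-t-\sqrt T\ge T/4$, we obtain $\rho^2\le Ce$. For $\kappa=1$, this bound and $\eta\le\ell(t)\le Te$ give
$$H(t)\le C\sqrt T\,e(t)=-C\sqrt T\,H'(t).$$
As $H\le C$, we get $H(t)\le T^{-5}$ for some $t\le C\sqrt T\log T$. Then (3.3) gives $\ell(t+1)\le\int_t^{t+1}\ell\le TH(t)\le T^{-4}$, and Lemma 3.2 applies. ∎

### 3.3. Proof of Theorem 2.1

As long as $x_1<0<x_2$, we use the coordinates $z_1=\log(x_1/y^{(1)})$ and $z_2=\log(y^{(2)}/x_2)$. Their initial values are denoted by $\alpha_1,\alpha_2>0$. In these coordinates,
$$\dot z_1=-\Big(-w+\frac b{|x_1|}\Big)_+,\qquad \dot z_2=-\Big(w+\frac b{x_2}\Big)_+,\qquad \mathscr E=F_1(z_1)+F_2(z_2),\tag{3.8}$$
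where
$$F_1(z)=\tfrac12(y^{(1)})^2(\exp z-1)^2,\qquad F_2(z)=\tfrac12(y^{(2)})^2(1-\exp(-z))^2 .$$
We have $F_i(0)=F_i'(0)=0$. Since $\alpha_2<\log2$, we also have $F_i''>0$ on $[0,\alpha_i]$. With $b=0$, one negative step of $w$ followed by one positive step interpolates the data. Thus Assumption 2 holds and $\inf\mathscr J_T\le C$.

*Step 1.* Consider
$$\mathscr R(z)=\int_0^T\big(F_1(z_1)+F_2(z_2)+\|\dot z\|_1\big)\,dt$$
on Lipschitz paths in $[0,\alpha_1]\times[0,\alpha_2]$ that start at $(\alpha_1,\alpha_2)$, have nonincreasing components, and satisfy $\|\dot z\|_1\le M$.

An admissible control defines such a path, namely the coordinates of the points $\min\{x_i,y^{(i)}\}$. Writing $w_-=(-w)_+$, we have
$$|\dot z_1|\le w_-+|b|/|y^{(1)}|,\qquad|\dot z_2|\le w_++|b|/x^{(2)} .$$
Since $1/|y^{(1)}|+1/x^{(2)}<1$, it follows that $\mathscr R(z)\le\mathscr J_T(u)$. Equality forces $b=0$, and hence $\dot z_1\dot z_2=0$ a.e.

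Conversely, given a path $z$, divide $[0,T]$ into short intervals. On each one, let $c$ be the mean of $\|\dot z\|_1$. Use $b=0$ and $w=-c$ followed by $w=c$, switching so as to match $z$ at the end of the interval. As the mesh shrinks, the cost tends to $\mathscr R(z)$. Thus $\inf\mathscr J_T=\inf\mathscr R$, and a minimizer of $\mathscr J_T$ would give a minimizer of $\mathscr R$ with $\dot z_1\dot z_2=0$ a.e.

*Step 2.* For $m\in[0,\alpha_1+\alpha_2]$, let $\hat z(m)$ be the unique minimizer of $F_1+F_2$ in the rectangle subject to $z_1+z_2=m$. Its components solve $F_i'(\hat z_i)=\min\{\pi,F_i'(\alpha_i)\}$ for a common multiplier $\pi\ge0$. They are therefore nondecreasing in $m$, and hence $1$-Lipschitz. On some interval $[0,m_0]$ with $m_0>0$, both are $C^1$ with positive derivative.

Let $z$ minimize $\mathscr R$, and put $m(t)=z_1(t)+z_2(t)$. The path $\hat z(m(t))$ is a competitor with the same speed, so uniqueness of $\hat z$ gives $z=\hat z(m)$. Since $\mathscr R(z)\le C$, we have $m(T)<m_0$ for large $T$. The set where $m<m_0$ and $\dot m<0$ then has positive measure, and $\dot z_1\dot z_2>0$ on it. By Step 1, $\mathscr J_T$ has no minimizer. ∎

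### 3.4. Proof of Theorem 2.2 and Corollary 2.4

In this section, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the letter $C$, are absolute. A subscript $\delta$ allows dependence on the dataset. We first take $\delta$ small and then $T$ large.

We keep the coordinates (3.8), so that $\alpha_1\asymp\delta^4$, $\alpha_2\asymp\delta^5$, and $F_i''\asymp1$ near $0$. Let $u=(w,b)$ be a minimizer. Lemma 3.1 applies, and $T^*\le T/2$ by Theorem 2.3. The states are monotone and end within $o(1)$ of the labels, so $|x_i|\ge9$ throughout.

**Step 1. The bias vanishes.** Interpolating with two steps of duration $\delta^{-2}$ shows that $\mathscr J_T^{\rm BV}(u)\le\alpha_1+\alpha_2+C\delta^6$. Put
$$w_1=w_-,\qquad w_2=w_+,\qquad W_i(t)=\int_0^tw_i,\qquad \beta=\frac19\int_0^T|b| .$$
By (3.8),
$$z_i(t)\ge\alpha_i-W_i(t)-\beta.\tag{3.9}$$
At $t=T$ this gives $\int|w|\ge\alpha_1+\alpha_2-2\beta-o(1)$. Consequently
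$$\int_0^T\mathscr E+\mathrm{TV}(u)+7\beta\lesssim\delta^6.\tag{3.10}$$
In particular $\beta\le\alpha_i/4$. Since $u$ vanishes near $T$, we also get $\|u(t)\|_1\le M/4$ a.e.

Consider the path
$$\tilde z_i=\big(\alpha_i-(1+4\beta/\alpha_i)W_i\big)_+ .$$
It is generated by an admissible control $(\tilde w,0)$, obtained by multiplying each $w_i$ by $1+4\beta/\alpha_i$ and switching it off when $\tilde z_i$ reaches $0$. Switching off does not increase the variation, and $\mathrm{TV}(w)=\mathrm{TV}(w_1)+\mathrm{TV}(w_2)$. Using (3.10), we find
$$\mathrm{TV}(\tilde w)\le\mathrm{TV}(w)+C\delta\beta,\qquad \int|\tilde w|\le\int|w|+8\beta .$$
When $W_i(t)\ge\alpha_i/4$, (3.9) gives $0\le\tilde z_i\le(z_i)_+$, so $F_i(\tilde z_i)\le F_i(z_i)$. At all other times, $z_i\ge\alpha_i/2$ and $\tilde z_i\le z_i+\beta$, so $F_i(\tilde z_i)\le(1+C\beta/\alpha_i)F_i(z_i)$. By (3.10), the running cost grows by at most $C\delta\beta$.

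Removing the bias saves at least $9\beta$. The total change is therefore at most $(-1+C\delta)\beta$, which forces $b=0$. With $\beta=0$, the same competitor is strictly better if some $z_i$ becomes negative. Hence $r_i:=z_i(T)\ge0$.

**Step 2. The weight is a step function.** Let $\chi_\varepsilon(w)=\max\{-\varepsilon,\min\{w,\varepsilon\}\}$. Both $\chi_\varepsilon(w)$ and $w-\chi_\varepsilon(w)$ are nondecreasing functions of $w$, so their variations add up to $\mathrm{TV}(w)$. Replacing $w$ by $w-\chi_\varepsilon(w)$ lowers the $L^1$ norm and moves $z$ by at most $\varepsilon T$. By optimality, $\mathrm{TV}(\chi_\varepsilon(w)/\varepsilon)$ stays bounded as $\varepsilon\to0$ with $T$ fixed. Thus $\operatorname{sgn}w$ has bounded variation.

We may therefore divide $(0,T^*)$ into finitely many *phases* $(t_{k-1},t_k)$, $1\le k\le K$, on which $w$ is alternately nonnegative and nonpositive, and not identically zero. Let $v_k$ be the essential supremum of $|w|$ on phase $k$, and set
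$$L_k=\int_{t_{k-1}}^{t_k}|w|,\qquad I_k=\int_{t_{k-1}}^{t_k}e\,|w|,\qquad c_1=1,\qquad c_k=2\quad(k\ge2).$$
Then $\mathrm{TV}(w)\ge\sum c_kv_k$ and $\int_{t_{k-1}}^{t_k}e\ge I_k/v_k$. By (3.3), $e>0$ before $T^*$, so the second inequality is strict unless $|w|=v_k$ a.e. on the phase.

The step control with the same signs, heights $v_k$ and durations $\tau_k=L_k/v_k$ follows the same path and attains equality in both inequalities. Hence $w$ is this control, and
$$\mathscr J_T^{\rm BV}(u)=T\mathscr E_*+\sum_{k=1}^K\Big(L_k+\frac{I_k}{v_k}+c_kv_k\Big).\tag{3.11}$$
Small changes of the heights and durations are admissible, because $v_k\le M/4$ and $T^*\le T/2$. The numbers $L_k$ and $I_k$ depend only on the path, so
$$v_k=\sqrt{I_k/c_k}.\tag{3.12}$$

**Step 3. The first phase.** For $i=1,2$, put
$$a_i=\alpha_i-r_i,\qquad g_i(s)=F_i(r_i+s)-F_i(r_i),\qquad G_i(s)=\int_0^sg_i,\qquad \gamma_i=g_i'(0).$$
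Then $\gamma_i\asymp r_i=o(1)$. For $0\le s\le a_i$, we have $g_i'(s)\asymp\gamma_i+s$ and $g_i(s)\asymp s(\gamma_i+s)$.

Compare $u$ with the control that reaches the same endpoint by moving sample 1 and then sample 2, with heights chosen as in (3.12). By (3.11),
$$\sum_k\sqrt{c_kI_k}\le\sqrt{G_1(a_1)+a_1g_2(a_2)}+\sqrt{2G_2(a_2)}\le\sqrt{G_1(a_1)}+Ca_2^{3/2}.$$
Let $s=z_1(t_1)-r_1$. Then $I_1\ge G_1(a_1)-G_1(s)$ and $\sum_{k\ge2}I_k\ge G_1(s)$. Subadditivity of the square root gives
$$\sum_k\sqrt{c_kI_k}\ge\sqrt{G_1(a_1)}+(\sqrt2-1)\sqrt{G_1(s)} .$$
Hence $s\lesssim a_2$, and in particular $s<a_1$. So odd phases move sample 1 and even phases move sample 2. Both samples move, so $K\ge2$.

**Step 4. Optimality conditions.** Extend $g_k,G_k,\gamma_k$ to all $k$ with period $2$. Let $a_k$ be the value of $z_i-r_i$ at the start of phase $k$, where $i$ is the sample moved in that phase. Set $a_{K+1}=a_{K+2}=0$. Then
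$$L_k=a_k-a_{k+2},\qquad I_k=G_k(a_k)-G_k(a_{k+2})+L_k\,g_{k+1}(a_{k+1}),$$
and
$$e_k:=e(t_{k-1})=g_k(a_k)+g_{k+1}(a_{k+1}).$$
Differentiating (3.11) in $a_{k+2}$, with the heights fixed, gives
$$\frac{e_{k+1}}{v_k}=g_k'(a_{k+2})\,\tau_{k+1}+\frac{e_{k+2}}{v_{k+2}},\qquad 1\le k\le K-2.\tag{3.13}$$

We may also create a new last phase, with $a_{K+1}=\varepsilon>0$ and height $\varepsilon/\sqrt T$. The one-sided derivative at $\varepsilon=0$ gives
$$\frac{e_K}{v_{K-1}}\le\gamma_{K-1}\Big(\tau_K+\frac{\sqrt T}2\Big)+\frac2{\sqrt T}.\tag{3.14}$$

Finally, for $k\in\{K-1,K\}$, change $L_k$ by $\varepsilon$ and keep the heights and the other lengths. To first order, this adds $\varepsilon$ to the $L^1$ norm, adds a time $\varepsilon/v_k$ spent at excess risk $e(t_k)$, and lowers the risk on $(t_k,T)$ by $\gamma_k\varepsilon$. Therefore
$$\gamma_K(T-T^*)=1,\qquad \gamma_{K-1}(T-T^*+\tau_K)=1+\frac{e_K}{v_{K-1}} .$$
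Together with (3.14) and $T^*\le T/2$, these identities imply
$$\gamma_i\asymp r_i\asymp1/T,\qquad i=1,2.\tag{3.15}$$

**Step 5. The cubic law.** Put $m_k=a_k+a_{k+1}$ and $\mu_k=m_k+1/T$, so that $L_k=\mu_k-\mu_{k+1}$. By Step 3, $\mu_1\asymp\delta^4$ and $\mu_2\asymp\delta^5$.

By (3.15), $e\asymp m(m+1/T)$ when the total distance left to travel is $m$. On the first half of phase $k$ we have $m\ge m_k/2$. Thus $I_k\asymp L_ke_k$, and
$$e_k\asymp m_k\mu_k,\qquad v_k\asymp\sqrt{L_km_k\mu_k},\qquad e_k/v_k\gtrsim\sqrt{\mu_k}.\tag{3.16}$$

For $k<K$, let $\nu_k=\mu_{k+1}/\mu_k$. If $\nu_k\le1/2$, then $\mu_k/2\le L_k\le a_k\le m_k\le\mu_k$, so $v_k\asymp\mu_k^{3/2}$. If also $k\le K-2$, then (3.13) and (3.16) give
$$\sqrt{\mu_{k+2}}\lesssim\mu_{k+1}^2\mu_k^{-3/2},\qquad\text{that is,}\qquad\nu_{k+1}\lesssim\nu_k^3 .$$
Since $\nu_1\asymp\delta$, induction yields
$$\nu_k\lesssim\delta\,4^{-k},\qquad L_k\asymp a_k\asymp\mu_k,\qquad v_k\asymp\mu_k^{3/2}\qquad(k<K).\tag{3.17}$$
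As $L_K=m_K$, we have $L_k\asymp m_k$ for every $k\le K$. By (3.16) and the geometric decay of $\mu_k$,
$$t_k\asymp\tau_k\asymp\mu_k^{-1/2},\qquad e_k/v_k\asymp\mu_k^{1/2}\qquad(k\le K).\tag{3.18}$$

Now consider
$$Q_k=\frac{e_{k+1}}{v_kv_{k+1}}\asymp\frac{\tau_k^3}{\tau_{k+1}}\qquad(k<K).$$
Dividing (3.13) by $v_{k+1}$ gives $Q_k=(1+R_k)Q_{k+1}$, where
$$0\le R_k=g_k'(a_{k+2})\,\tau_{k+1}\frac{v_{k+2}}{e_{k+2}}\lesssim\sqrt{\nu_{k+1}} .$$
By (3.17), $\sum R_k\lesssim1$. Hence $Q_k\asymp Q_1\asymp\delta^{-7/2}$, which means that
$$\tau_{k+1}\asymp\delta^{7/2}\tau_k^3\qquad(k<K).\tag{3.19}$$

Since $\mu_K\ge1/T$, we have $\tau_K\lesssim\sqrt T$. Then (3.14)–(3.16) give
$$m_K^{3/2}\lesssim Q_{K-1}v_K=\frac{e_K}{v_{K-1}}\lesssim T^{-1/2}.$$
Thus $T^{-1}\le\mu_K\lesssim T^{-1/3}$, and (3.18) gives
$$T^{1/6}\lesssim T^*\lesssim T^{1/2}.\tag{3.20}$$

Set $\zeta_k=\log(\delta^{7/4}\tau_k)$ and $\omega=3^{-K}\zeta_K$. By (3.19), $|\zeta_{k+1}-3\zeta_k|\lesssim1$. Summing backwards from $K$, we obtain
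$$|\zeta_k-3^k\omega|\lesssim1\qquad(k\le K).\tag{3.21}$$
The case $k=1$ shows that $\omega\asymp\log(1/\delta)$. The case $k=K$ and (3.20) then show that $3^K\asymp_\delta\log T$.

**Step 6. Independence of the horizon.** The number $\omega$ depends on $T$ and on the minimizer. We show that it lies within $O_\delta(3^{-K})$ of a constant.

Let $q_k=\sqrt{a_{k+1}/a_k}$ for $k\le K$. By (3.17),
$$a_k+q_k\lesssim\sqrt\delta\,2^{-k}.\tag{3.22}$$
For $k<K$, (3.17)–(3.20) give $a_k\gtrsim_\delta T^{-1/3}$, so $a_k\ge T^{-1/2}$. Also $|g_i'-F_i'|\lesssim1/T$ by (3.15). Express the terms of (3.13) through the $a_j$, using (3.12). For $k\le K-3$, replacing $g_i$ by $F_i$ then multiplies each term by $1+O(T^{-1/2})$.

Each $F_i$ is $z^2$ times a smooth positive function. After the replacement, the quantities
$$e_j/a_j^2,\qquad v_j/a_j^{3/2},\qquad L_j/a_j,\qquad g_j'(a_j)/a_j$$
are therefore smooth positive functions of $(a_j,q_j,q_{j+1})$ near the origin. Divided by $a_{k+1}^{1/2}$, equation (3.13) becomes
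$$q_k^3A_1=\big(q_{k+1}^2A_2+q_{k+1}A_3\big)\big(1+O(T^{-1/2})\big),$$
where $A_1,A_2,A_3$ are smooth positive functions of $(a_k,q_k,\dots,q_{k+3})$ near the origin. Taking logarithms,
$$\log q_{k+1}=3\log q_k+\Phi_k(a_k,q_k,\dots,q_{k+3})+O(T^{-1/2}),\qquad k\le K-3.\tag{3.23}$$
The function $\Phi_k$ depends only on the labels and on whether $k$ is $1$, even, or odd and larger than $1$. Its Lipschitz constant on a fixed neighborhood of the origin is thus bounded by an absolute constant.

Take a second minimizer, for a horizon $T'\ge T$, and mark its quantities with primes. Put
$$N=\min\{K,K'\}-2,\qquad \Delta_k=|\log(q_k/q_k')|,\qquad D=3^{-N}+\max_{k\le N}3^{-k}\Delta_k .$$
We have $3^N\asymp_\delta\log T$, so $T^{-1/2}\le3^{-N}$. By (3.15), both $|\log(a_1/a_1')|$ and $\Delta_1$ are at most $T^{-1/2}$. Hence
$$|\log(a_k/a_k')|\le T^{-1/2}+2\sum_{j<k}\Delta_j\lesssim3^kD\qquad(k\le N).\tag{3.24}$$
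Using (3.22), and the inequality $3^jD\ge1$ for the indices $j>N$, we find for $k<N$ that
$$|a_k-a_k'|+\sum_{j=k}^{k+3}|q_j-q_j'|\lesssim\sqrt\delta\,2^{-k}3^kD .$$
Subtracting the two instances of (3.23) gives
$$3^{-k-1}\Delta_{k+1}\le3^{-k}\Delta_k+C\sqrt\delta\,2^{-k}D+C3^{-k}T^{-1/2}\qquad(k<N).$$
Summation yields $D\le C3^{-N}+C\sqrt\delta\,D$, so $D\lesssim3^{-N}$. By (3.24), $a_N\asymp a_N'$, and hence $\tau_N\asymp\tau_N'$. Now (3.21) gives
$$|\omega-\omega'|\lesssim3^{-N}\lesssim_\delta1/\log T .$$

Thus $\omega$ converges as $T\to\infty$, and its limit $\log\lambda>0$ does not depend on the choice of minimizers. Moreover $|\omega-\log\lambda|\lesssim_\delta3^{-K}$. By (3.18) and (3.21), $t_k\asymp_\delta\lambda^{3^k}$ for all $k\le K$. Together with (3.20), this proves (2.1).

**Step 7. Conclusion.** By (2.1), there is $B\ge1$ independent of $T$ such that
$$B^{-1}T^{1/6}\le\lambda^{3^K}\le BT^{1/2}.$$
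Let $j$ be a large integer. If $T^{1/6}=2B\lambda^{3^{j-1}}$, then $K\ge j$, so $T^*\gtrsim_\delta\lambda^{3^j}\asymp_\delta T^{1/2}$. If $T^{1/2}=\lambda^{3^{j+1}}/(2B)$, then $K\le j$, so $T^*\lesssim_\delta\lambda^{3^j}\asymp_\delta T^{1/6}$. This proves Theorem 2.2.

For Corollary 2.4, note that $\mathscr E_*\asymp T^{-2}$ by (3.15). Hence $\mathscr E\asymp(m+1/T)^2$ when the distance left to travel is $m$. On phase $k$ the risk is therefore $\lesssim\mu_k^2\asymp t_k^{-4}$, and it has exactly this order at the midpoint. After $T^*$ it equals $\mathscr E_*$. ∎

### 3.5. Proof of Proposition 2.5

Write a minimizing sequence as $u_j=r_j\theta_j$, with $0\le r_j\le M$, $\|\theta_j\|_1=1$ and $\mathrm{TV}(\theta_j)\le\mathrm{Turn}(u_j)+1/j$. Along a subsequence, $\theta_j\to\theta$ a.e., $r_j\to r$ weakly-$*$ in $L^\infty$, and $\mathbf x_j\to\mathbf x$ uniformly. The equation $\dot{\mathbf x}_j=r_j\mathbf f(\mathbf x_j,\theta_j)$ passes to the limit. By lower semicontinuity, $r\theta$ is a minimizer.

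The rest follows the strategy of [5]. Let $u$ be any minimizer, let $\bar t$ be the first time at which its risk is minimal, and put $e(t)=\mathscr E(\mathbf x(t))-\mathscr E(\mathbf x(\bar t))$. Truncation at $\bar t$ does not increase $\mathrm{Turn}$ or the running cost, so $u=0$ after $\bar t$.

Now run through the same path at speed $M$, using the time variable $M^{-1}\int_0^t\|u\|_1$, and then stop. The $L^1$ norm is unchanged. The direction is composed with a monotone map, so $\mathrm{Turn}$ does not increase. The integral $\int_0^{\bar t}e$ is replaced by $M^{-1}\int_0^{\bar t}e\,\|u\|_1$. Since $e>0$ on $[0,\bar t)$, optimality forces $\|u\|_1=M$ a.e. there, and $T^*=\bar t$.

Finally, an interpolating step control rescaled to amplitude $M$ costs at most $C(1+1/M)$. Hence $MT^*+T\mathscr E(\mathbf x(T^*))\le C(1+1/M)$, which gives (1.2). ∎

## 4. Concluding remarks

### 4.1. Epilogue

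For the architecture (1.1), the $L^1$ penalty bounds the depth of minimizers but does not ensure that there are any. The BV penalty ensures existence, but the depth it selects can grow like $\sqrt T$, even for data that two constant steps interpolate exactly. A penalty on changes of direction gives both existence and bounded depth.

### 4.2. Outlook

1. We do not know whether the logarithm in Theorem 2.3(ii) is needed. It is absent in our example.
2. For general dynamics and general $P$, the worst-case exponent lies in $[1/2,5/6]$. We have not determined it.
3. Our lower bound uses the fact that the two useful directions cannot be superposed. For dynamics affine in the control, is the BV stopping time bounded for generic data?
4. We have treated the least squares loss. The growth of the BV stopping time for the cross-entropy loss remains open.
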